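# Analysis of the fields attainable by shape optimization in acoustics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape optimization in ultrasound focusing seeks a cavity whose vibrating wall generates a desired field in a focal region. We determine which fields can be generated when the whole wall is driven by one fixed signal and the cavity may change only in an arbitrarily thin layer. For the undamped wave equation, every wave starting from rest is a limit of such fields. A static shape is then as effective as an arbitrary time-dependent boundary control. With strong damping, the same holds if and only if the signal has an oscillating onset. This property is generic, but it fails whenever the signal begins with a fixed sign. In the remaining case, the attainable fields form an explicit translated convex cone, and a Harnack inequality holds uniformly over all cavities. We deduce the relaxed tracking problems and, under a bound on the peak amplitude, the leading term of the optimal value for the Westervelt and Kuznetsov equations at small excitation.

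## 1. Introduction

Helmholtz showed in 1860 how the geometry of a vessel with a narrow opening sets its resonant frequency [6]. Rigid structures are still a basic means of controlling sound. In focused ultrasound they compete with phased arrays. An array feeds each part of the boundary with its own signal, whereas a shaped transducer or an acoustic hologram [11] uses one signal and leaves the rest to geometry.

Meliani and Nikolić [12] studied the geometric design problem for the model

$$
(1-2k\dot\psi)\ddot\psi-c^2\Delta\psi-b\Delta\dot\psi-2\sigma\nabla\dot\psi\cdot\nabla\psi=0, \tag{1.1}
$$

which contains the Westervelt, Kuznetsov and strongly damped linear wave equations. The wave starts from rest and is excited by Neumann data $g$. Given a focal region $D_S$ and a window $D=D_S\times(t_0,t_1)$, the domain $\Omega$ is chosen to minimize one of

$$
J=\tfrac12\|\psi-\psi_D\|^2_{L^2(D)},\qquad
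J_T=\tfrac12\|\psi(T)-\psi_{D_S}\|^2_{L^2(D_S)},\qquad
J_{\rm p}=\tfrac12\|\dot\psi-f_D\|^2_{L^2(D)}. \tag{1.2}
$$

They justified the shape derivatives of these objectives, extending work on the Westervelt equation [9, 16]. A shape derivative shows how to improve a domain, but not how good a domain can be. We therefore ask: *which fields can be produced by the shape alone, and what is the optimal value?* To isolate the role of the shape, we fix $g=g(t)$ in advance and use it at every point of the wall.

Controllability by the shape of the domain was studied by Chenais and Zuazua [3] for a linearized elliptic problem and for a finite difference model. Touboul [20] treated heat and wave equations, with domains that move in time. Closest to our construction are the works of Mukherjee and Sini [17, 18], who steer finitely many acoustic modes through resonant bubbles. There the time signals of the transducers are part of the design. Realizable responses of acoustic networks at a fixed frequency are characterized in [13], and boundary control in nonlinear acoustics is analyzed in [4]. We know of no earlier description of the time-dependent fields attainable with a static domain and a prescribed signal.

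We give such a description for $k=\sigma=0$, using domains that have the topology of a reference domain $\Omega_0$ and differ from it in a vanishing layer. There are exactly two cases.

- If $b=0$, or if $g$ has an *oscillating onset* (Definition 1), every solution in $\Omega_0$ that starts from rest is attainable (Theorem 4).
- Otherwise, the attainable fields are parametrized by nonnegative measures on $\partial\Omega_0\times[0,\infty)$ (Theorem 6). Moreover, one linear measurement in an arbitrarily small space-time window bounds the field on compact subsets of $\Omega_0$ at all earlier times. This bound is uniform over **all** cavities containing $\Omega_0$ (Theorem 5).

In both cases the tracking problem relaxes to a convex one (Theorem 7). For the nonlinear equation (1.1), our conclusions are asymptotic in the amplitude. They rest on a linearization estimate whose constant does not depend on the domain (Theorem 9).

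Several ingredients are classical. Small chambers with thin necks are a standard tool for Neumann problems [1, 7, 19], and it is known that a corrugated wall amplifies Neumann data [2]. Our reduction to the heat equation is a change of the Laplace variable, of a kind long used for Voigt materials [14]. That positivity yields bounds on controls as Radon measures is familiar from [10]. The new steps are the use of resonator chains as filters for the wall's own signal, the identification of the cone of filtered signals, and the localization of the hidden positivity to an arbitrary time window.

Section 2 collects properties of the state problem. Section 3 constructs the domains. The two cases are treated in Sections 4 and 5, and Section 6 returns to (1.1) and (1.2).

**Notation.** Dots denote time derivatives, $*$ is convolution in time, and $\hat{\ }$ is the Laplace transform. We write $\gamma$ for surface measure, $\mathbf n$ for the outer normal and $\Delta_\Omega$ for the Neumann Laplacian. Set $\mathcal L=\partial_t^2-c^2\Delta-b\Delta\partial_t$. The space of real smooth functions on $\mathbb R$ that vanish for $t\le0$ is $\mathcal E$. For open $\omega$, the space of real smooth solutions of $\mathcal Lu=0$ on $\omega\times\mathbb R$ that vanish for $t\le0$ is $\mathcal S(\omega)$. Both carry the topology of locally uniform convergence of all derivatives.

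## 2. Analysis of the state problem

**Assumption 1.** The following hold throughout.

- $c>0$, $b\ge0$, and $\Omega_0\subset\mathbb R^l$ is a bounded $C^{2,1}$ domain, with $l\in\{2,3\}$.
- $g\in\mathcal E$ and $0\in\operatorname{supp}g$.

For a bounded Lipschitz domain $\Omega$, let $u_\Omega$ be the weak solution of

$$
\mathcal Lu=0\ \text{ in }\Omega\times\mathbb R,\qquad \partial_{\mathbf n}u=g(t)\ \text{ on }\partial\Omega\times\mathbb R,\qquad u=0\ \text{ for }t\le0 .
$$

Let $\mathcal O_\delta$ consist of the $C^{2,1}$ domains $\Omega$ with $\Omega_0\subset\Omega\subset\{\operatorname{dist}(\cdot,\Omega_0)<\delta\}$ and $\overline\Omega$ homeomorphic to $\overline{\Omega_0}$. The set of *attainable fields* is

$$
\mathcal A=\bigcap_{\delta>0}\overline{\{u_\Omega|_{\Omega_0\times\mathbb R}:\ \Omega\in\mathcal O_\delta\}}\ \subset\ \mathcal S(\Omega_0).
$$

Since $\Delta u=(c^2+b\partial_t)^{-1}\ddot u$, interior elliptic regularity shows that the topology of $\mathcal S(\Omega_0)$ is generated by the seminorms

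$$
\|\partial_t^mu\|_{L^2(K\times(0,T))},\qquad m\ge0,\quad T>0,\quad K\subset\Omega_0\text{ compact}. \tag{2.1}
$$

**Frequency domain.** Put $z(s)=s^2/(c^2+bs)$ and $Z=\{z(s):\operatorname{Re}s=1\}$. For $\operatorname{Re}s=1$ and $\lambda\ge0$ we have $\operatorname{Re}[\bar s(s^2+\lambda c^2+\lambda bs)]\ge|s|^2$. Hence $|z+\lambda|\ge(c^2+b)^{-1}$ on $Z$. It follows that, on every domain,

$$
\|v\|_{H^1(\Omega)}^2\le C(b,c)(1+|z|)\,\Big|\int_\Omega\big(|\nabla v|^2+z|v|^2\big)\,dx\Big|,\qquad z\in Z. \tag{2.2}
$$

We denote by $C_z$ any constant that grows at most polynomially in $|z|$ on $Z$.

Call $y\in\partial\Omega$ *regular* if the boundary is $C^{2,1}$ near $y$. Let $\varrho$ be a Dirac mass at a regular point, or a measure $j\gamma$ with $j\in L^\infty(\partial\Omega)$. Define $w_\Omega[\varrho](z)\in L^2(\Omega)$ by

$$
\int_\Omega w_\Omega[\varrho]\,\varphi\,dx=\int_{\partial\Omega}(z-\Delta_\Omega)^{-1}\varphi\,d\varrho,\qquad\varphi\in L^2(\Omega). \tag{2.3}
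$$

Point values make sense by local $H^2$ regularity [5] and the embedding $H^2\hookrightarrow C^{0,1/2}$.

By causality, when we work with one seminorm (2.1) we may cut off all signals after time $T$. Their transforms then decay faster than any power on $\operatorname{Re}s=1$. With this convention, the *field of* $W(z)$ is the function with transform $\hat g(s)W(z(s))$. Thus $u_\Omega$ is the field of $w_\Omega[\gamma]$.

We write $W_n\Rightarrow W$ if, for every compact $K\subset\Omega_0$, the norm $\|W_n(z)-W(z)\|_{L^2(K)}$ tends to zero for each $z\in Z$ and is bounded by $C_z$ uniformly in $n$. By dominated convergence, the corresponding fields then converge in every seminorm (2.1).

For $\theta\in\mathcal E$, let $u[\varrho,\theta]$ be the solution in $\Omega_0$ with Neumann data $\theta(t)\varrho$. Its transform is $\hat\theta\,w_{\Omega_0}[\varrho]$. The same estimates show that $(y,\theta)\mapsto u[\delta_y,\theta]$ is continuous from $\partial\Omega_0\times\mathcal E$ to $\mathcal S(\Omega_0)$.

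**Reduction to the heat equation.** For the rest of this section let $b>0$ and $\nu=c^2/b$, so that $bz(s)=s-\nu+\nu^2/(s+\nu)$. For functions vanishing at negative times, define

$$
(\mathcal VH)(t)=e^{\nu t}H(t)+\int_0^tE(t,\tau)H(\tau)\,d\tau,\qquad
E(t,\tau)=e^{\nu(2\tau-t)}\sum_{j\ge1}\frac{(-\nu^2\tau)^j(t-\tau)^{j-1}}{j!\,(j-1)!}.
$$

This is a Volterra operator of the second kind with a smooth kernel. It is therefore invertible on $L^1(0,T)$ and on $C^m[0,T]$, also for vector-valued functions. Termwise integration gives $\widehat{\mathcal VH}(s)=\hat H(bz(s))$ for large $\operatorname{Re}s$. Consequently,

$$
\partial_t^2\,\mathcal VH=(\partial_t+\nu)\mathcal VH'\qquad\text{if }H\in C^1[0,\infty),\ H(0)=0, \tag{2.4}
$$

in the sense of distributions. For $\tau\ge0$, set

$$
\Gamma_\tau(t)=e^{\nu\tau}g(t-\tau)+\int_\tau^\infty E(r,\tau)g(t-r)\,dr. \tag{2.5}
$$

The signal $\Gamma_\tau\in\mathcal E$ depends continuously on $\tau$, vanishes for $t\le\tau$, and has transform $e^{-\tau bz(s)}\hat g(s)$.

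Let $P^\Omega_\tau=e^{b\tau\Delta_\Omega}$. This semigroup preserves positivity and mass, and it is contractive on $L^\infty(\Omega)$. Define $H_\Omega(\tau)=0$ for $\tau\le0$ and

$$
\int_\Omega H_\Omega(\tau)\varphi\,dx=b\int_{\partial\Omega}P_\tau^\Omega\varphi\,d\gamma,\qquad\tau>0,\quad\varphi\in L^2(\Omega). \tag{2.6}
$$

**Proposition 1.** *Let $b>0$ and let $\Omega$ be a bounded Lipschitz domain.*

*(a) The function $H_\Omega$ is a smooth nonnegative solution of $\partial_\tau H=b\Delta H$ in $\Omega\times\mathbb R$, and*

$$
u_\Omega(x,t)=(g*\mathcal VH_\Omega)(x,t)=\int_0^\infty\Gamma_\tau(t)H_\Omega(x,\tau)\,d\tau. \tag{2.7}
$$

*(b) Let $G(t)\varphi$ solve $\mathcal Lv=0$ with zero Neumann data and initial data $(0,\varphi)$, where $\varphi\in L^2(\Omega)$. Then $\dot G\varphi+\nu G\varphi=\mathcal V(P^\Omega_\cdot\varphi)$.*

*(c) Let $B$ be a ball, and let $v\in C^1((-\infty,T);L^2(B))$ solve $\mathcal Lv=0$ and vanish for $t\le0$. If $v=0$ on $B'\times(0,T)$ for some ball $B'\subset B$, then $v=0$.*

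*Proof.* The trace theorem gives $\|H_\Omega(\tau)\|_{L^2}\le C(1+\tau^{-1/2})$, and positivity follows from (2.6). For $\chi\in C_c^\infty(\Omega\times\mathbb R)$,

$$
\iint H_\Omega(\partial_\tau+b\Delta)\chi=b\int_0^\infty\frac{d}{d\tau}\int_{\partial\Omega}P^\Omega_\tau\chi(\tau)\,d\gamma\,d\tau=-b\int_{\partial\Omega}\chi(0)\,d\gamma=0 .
$$

So $H_\Omega$ solves the heat equation and is smooth. Comparing (2.3) and (2.6) gives $\hat H_\Omega(bz)=w_\Omega[\gamma](z)$, which proves (2.7).

Both sides of the identity in (b) have transform $(bz-b\Delta_\Omega)^{-1}\varphi$.

In (c), identity (2.4) shows that $\mathcal V^{-1}v$ solves the heat equation in $B\times(0,T)$. It is analytic in $x$ and vanishes on $B'\times(0,T)$, so it is zero. ∎

## 3. Synthesis of boundary signals by shape

For $\lambda>0$, put $r_\lambda(z)=\lambda/(\lambda+z)$. This function is bounded on $Z$. Let $g_{\lambda,m}\in\mathcal E$ be the signal with transform $r_\lambda(z(s))^m\hat g(s)$, and let

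$$
\mathcal C=\text{the closed convex cone in }\mathcal E\text{ generated by }\{g_{\lambda,m}:\lambda>0,\ m\ge1\}.
$$

We will produce $g_{\lambda,m}$ by a chain of $m$ resonators, each much smaller than the preceding one. The last has a corrugated wall, which acts as the source.

Let $\Omega\supset\Omega_0$ be a bounded Lipschitz domain with a regular boundary point $y$. Choose Cartesian coordinates $x=(x',x_l)$ in which $y=0$ and, locally, $\Omega=\{x_l<\beta(x')\}$ with $\beta(0)=0$ and $\nabla\beta(0)=0$. For small $h>0$, define $\varepsilon$ by $\varepsilon^{l-1}=\lambda h^{l+1}$. We attach the neck and the chamber

$$
N=\{|x'|<\varepsilon,\ \beta(x')\le x_l\le h\},\qquad R=\{|x'|<h,\ h<x_l<2h\}.
$$

Then $\Omega_h=\Omega\cup N\cup R$ is a Lipschitz domain whose closure is homeomorphic to $\overline\Omega$. Its boundary is flat near $y_h=(0,2h)$.

**Lemma 1.** *As $h\to0$,*

$$
w_{\Omega_h}[\gamma]\Rightarrow w_\Omega[\gamma],\qquad
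w_{\Omega_h}[\delta_{y_h}]\Rightarrow r_\lambda\,w_\Omega[\delta_y],\qquad
w_{\Omega_h}[\delta_{y'}]\Rightarrow w_\Omega[\delta_{y'}],
$$

*where $y'\ne y$ is any other regular point of $\partial\Omega$.*

*Proof.* Let $V=|R|$ and let $S$ be the cross-section of $N$. With constants independent of $h$,

$$
S=\lambda hV,\qquad V\simeq h^l,\qquad|N|\lesssim h^2V,\qquad\varepsilon\lesssim h^2 .
$$

Fix a compact $K\subset\Omega_0$ and a function $\varphi$ supported in $K$ with $\|\varphi\|_{L^2}=1$. Put $v=(z-\Delta_\Omega)^{-1}\varphi$ and $v_h=(z-\Delta_{\Omega_h})^{-1}\varphi$. All estimates below are uniform in $\varphi$. Local $H^3$ regularity [5] bounds the $C^1$ norm of $v$ near $y$ by $C_z$.

**Energy estimate.** Let $Y=r_\lambda(z)v(0)$. Define $\tilde v\in H^1(\Omega_h)$ to be $v$ in $\Omega$ and $Y$ in $R$, and to interpolate affinely in $x_l$ along $N$. In $N$ we have

$$
|\tilde v|+\big|\nabla\tilde v-h^{-1}(Y-v(0))e_l\big|\le C_z .
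$$

For $\phi\in H^1(\Omega_h)$, let $\phi_R$ be its mean over $R$. Let $\phi_0$ and $\phi_1$ be its means, with respect to $dx'$, over the lower and upper ends of $N$. Then $\int_N\partial_l\phi=S(\phi_1-\phi_0)$. Also $S/h=\lambda V$ and $\lambda(Y-v(0))=-zY$. Thus $e=\tilde v-v_h$ satisfies

$$
\int_{\Omega_h}(\nabla e\cdot\nabla\phi+ze\phi)=\int_{N\cup R}(\nabla\tilde v\cdot\nabla\phi+z\tilde v\phi)
=zYV(\phi_R-\phi_1+\phi_0)+O\big(C_z|N|^{1/2}\|\phi\|_{H^1}\big).
$$

The trace maps $H^1$ into $L^4$ of the boundary. By scaling and Poincaré's inequality,

$$
\|\phi-\phi_R\|_{L^4(\partial R)}\lesssim h^{(3-l)/4}\|\nabla\phi\|_{L^2(R)}.
$$

Hölder's inequality now gives $|\phi_0|+|\phi_1-\phi_R|\lesssim S^{-1/4}\|\phi\|_{H^1}$. Since $VS^{-1/4}\lesssim h^{1/4}V^{1/2}$, estimate (2.2) yields

$$
\|e\|_{H^1(\Omega_h)}\le C_zh^{1/4}V^{1/2}. \tag{3.1}
$$

**Point values.** In $R$ we have $\Delta e=z(e-Y)$, with zero Neumann data on the top face. We reflect evenly across that face and use the scaled interior $H^2$ estimate:

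$$
|v_h(y_h)-Y|\lesssim h^{-l/2}\big(\|e\|_{L^2(R)}+h^2\|\Delta e\|_{L^2(R)}\big)\le C_zh^{1/4}.
$$

In a fixed neighborhood of $y'$ we have $\Delta e=ze$ with zero Neumann data. Hence $|v_h(y')-v(y')|\le C_z\|e\|_{H^1}\le C_zh^{1/4}$.

**Surface integrals.** Apply the divergence theorem to $|e|\,(x',0)/\varepsilon$ on $N$, and the trace inequalities on $\Omega$ and $R$. This gives

$$
\int_{\partial\Omega_h}|e|\,d\gamma\lesssim\big(1+\varepsilon^{-1}|N|^{1/2}+h^{-1}V^{1/2}\big)\|e\|_{H^1(\Omega_h)}\le C_zh^{1/4}.
$$

Here we used (3.1) and $\varepsilon^{-1}|N|^{1/2}V^{1/2}\lesssim\varepsilon^{l-2}$. The added and removed pieces of the boundary have area $O(h^{l-1})$, and $|\tilde v|\le C_z$ on them. Therefore

$$
\Big|\int_{\partial\Omega_h}v_h\,d\gamma-\int_{\partial\Omega}v\,d\gamma\Big|\le C_zh^{1/4}.
$$

The three claims follow from (2.3) on taking the supremum over $\varphi$. ∎

**Proposition 2.** *For any finitely many $y_i\in\partial\Omega_0$ and $\theta_i\in\mathcal C$,*

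$$
u_{\Omega_0}+\sum_iu[\delta_{y_i},\theta_i]\in\mathcal A .
$$

*Proof.* The set $\mathcal A$ is closed, and $u[\delta_y,\theta]$ is continuous in $(y,\theta)$. So we may assume that the $y_i$ are distinct and that $\theta_i=a_ig_{\lambda_i,m_i}$ with $a_i>0$ and $m_i\ge1$.

Fix $\delta>0$ and consider, more generally,

$$
W=w_\Omega[\gamma]+\sum_ia_i\,r_{\lambda_i}^{m_i}\,w_\Omega[\delta_{y_i}],\qquad m_i\ge0. \tag{3.2}
$$

Here $\Omega$ is obtained from $\Omega_0$ by finitely many attachments, and $\overline\Omega\subset\{\operatorname{dist}(\cdot,\Omega_0)<\delta\}$. The $y_i$ are distinct regular points, and $\partial\Omega$ is flat near $y_i$ whenever $m_i=0$.

We show by induction on $\sum_im_i$ that the field of $W$ lies in the closure of $\{u_{\Omega'}:\Omega'\in\mathcal O_\delta\}$. If all $m_i$ vanish, this is Lemma 3 in Appendix A. If $m_i\ge1$, attach a resonator with parameter $\lambda_i$ at $y_i$, and replace $(\Omega,y_i,m_i)$ by $(\Omega_h,y_h,m_i-1)$. For small $h$, the resulting expression $W_h$ is again of the form (3.2), so the induction hypothesis applies to it. Lemma 1 gives $W_h\Rightarrow W$. ∎

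### 3.1. The cone of filtered signals

Only nonnegative combinations occur in Proposition 2, because the coefficients $a_i$ are surface areas. Whether this is a restriction depends on $b$ and on how $g$ begins.

**Definition 1.** The signal $g$ has a *signed onset* if there are $\eta\in\mathcal E$ and $\varepsilon>0$ such that $\eta*g>0$ on $(0,\varepsilon)$. Otherwise it has an *oscillating onset*.

**Remark 1.** If $g$ keeps one sign near $0$, its onset is signed: take $\eta=\pm e^{-1/t}$.

If $\int_0^1e^{-st}g(t)\,dt$ has arbitrarily large real zeros, the onset is oscillating. Indeed, a compactly supported causal function that is positive on $(0,\varepsilon)$ has a positive transform for all large real $s$. An example is $g=t^{-1/2}e^{-1/t}\cos(1/t)$, for which the integral equals $\sqrt{\pi/s}\,\operatorname{Re}e^{-2\sqrt{(1+i)s}}+O(e^{-s})$.

Oscillating onsets are generic in $\mathcal E$ in the sense of Baire. For each $n$, the signals for which the integral has a prescribed strict sign at some $s>n$ form an open set. This set is dense, since it contains $g(t-\varepsilon)\pm\varepsilon e^{-1/t}$, with the matching sign, for every $g\in\mathcal E$. The condition $0\in\operatorname{supp}g$ is generic as well.

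For a distribution $f$ whose support is bounded above, put $\kappa_f(r)=\langle f,g(\cdot-r)\rangle$. If $b>0$, also put

$$
q_f(\tau)=\langle f,\Gamma_\tau\rangle=e^{\nu\tau}\kappa_f(\tau)+\int_\tau^\infty E(r,\tau)\kappa_f(r)\,dr,\qquad\tau\ge0. \tag{3.3}
$$

**Proposition 3.** *If $b>0$, then $\Gamma_\tau\in\mathcal C$ for all $\tau\ge0$. If $b=0$, or if $g$ has an oscillating onset, then $\mathcal C=\mathcal E$.*

*Proof.* For $b>0$, comparing transforms gives

$$
g_{\lambda,m}=\int_0^\infty\Gamma_\tau\,\frac{(b\lambda)^m\tau^{m-1}e^{-b\lambda\tau}}{(m-1)!}\,d\tau .
$$

With $\lambda=m/(b\tau_0)$, the weight is a probability density with mean $\tau_0$ and variance $\tau_0^2/m$. Letting $m\to\infty$ gives $\Gamma_{\tau_0}\in\mathcal C$ for $\tau_0>0$. The case $\tau_0=0$ follows by continuity.

Now let $b\ge0$ and suppose that $\mathcal C\ne\mathcal E$. By the Hahn–Banach theorem, some compactly supported distribution $f$ is nonnegative on $\mathcal C$ and does not annihilate $\mathcal E$. In particular, $t^*=\max\operatorname{supp}f>0$. By the Titchmarsh–Lions theorem [8, Theorem 4.3.3], convex hulls of compact supports add under convolution. Since $0\in\operatorname{supp}g$, this gives

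$$
\max\operatorname{supp}\kappa_f=t^*. \tag{3.4}
$$

**The undamped case.** Let $b=0$ and

$$
F(\lambda)=\int_0^{t^*}\frac{c\sin(c\sqrt\lambda\,r)}{\sqrt\lambda}\,\kappa_f(r)\,dr .
$$

This function is entire, satisfies $|F(\lambda)|\le Ce^{ct^*|\lambda|^{1/2}}$, and tends to zero as $\lambda\to+\infty$. The sine kernel has transform $(\lambda+z(s))^{-1}$. Hence

$$
(-1)^{m-1}F^{(m-1)}(\lambda)=(m-1)!\,\lambda^{-m}\langle f,g_{\lambda,m}\rangle\ge0,\qquad\lambda>0,\quad m\ge1 .
$$

By Bernstein's theorem on completely monotone functions [21, Chapter IV], $F(\lambda)=\int e^{-\lambda\tau}d\varrho(\tau)$ for $\lambda>0$, with a nonnegative measure $\varrho$ on $[0,\infty)$. Monotone convergence gives $\int\tau^md\varrho=(-1)^mF^{(m)}(0)$. Summing the Taylor series, we obtain $F(-\xi)=\int e^{\xi\tau}d\varrho$ for all $\xi>0$.

The growth bound forces $\varrho$ to be concentrated at $0$. So $F$ is constant, and therefore zero. Injectivity of the sine transform gives $\kappa_f=0$ on $(0,t^*)$, which contradicts (3.4).

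**The damped case.** Let $b>0$. Then $q_f\ge0$ by the first part of the proof. Put $I(\tau)=\int_\tau^{t^*}|\kappa_f|$, which is positive for $\tau<t^*$ by (3.4). By (3.3), the negative part of $\kappa_f$ is at most $CI$ on $[0,t^*]$. Therefore

$$
\int_\tau^{t^*}\kappa_f\,dr\ge\big(1-2C(t^*-\tau)\big)I(\tau)>0
$$

for $\tau<t^*$ close to $t^*$. This says that $f(t^*-\cdot)*1_{[0,\infty)}*g>0$ on some interval $(0,\varepsilon)$. A further convolution with $e^{-1/t}$ shows that $g$ has a signed onset. ∎

## 4. Controllability with respect to shape

We use the following form of the Holmgren–John theorem [8, Section 8.6]. Suppose a distribution solves $\ddot v=c^2\Delta v$ in the double cone $\{|x-y|+c|t-t_*|<r\}$ and vanishes for all $x$ in a neighborhood of $y$. Then it vanishes in the whole double cone. We write $d(x)=\operatorname{dist}(x,\mathbb R^l\setminus\Omega_0)$.

**Theorem 4.** *If $b=0$, or if $g$ has an oscillating onset, then $\mathcal A=\mathcal S(\Omega_0)$.*

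*Proof.* Let $\mathcal X$ be the span of the fields $u[j\gamma,\theta]$ with $j\in C(\partial\Omega_0)$ and $\theta\in\mathcal E$. Propositions 2 and 3, applied to Riemann sums, give $u_{\Omega_0}+\mathcal X\subset\mathcal A$. It remains to show that $\mathcal X$ is dense, which we do by the usual duality argument.

By (2.1), every continuous functional on $\mathcal S(\Omega_0)$ has the form $\iint f\,\partial_t^mu$ with $f\in L^2(K\times(0,T))$. We have $\partial_t^m\mathcal X=\mathcal X$. So it suffices to show that if $f$ is orthogonal to $\mathcal X$, then $f$ is orthogonal to $\mathcal S(\Omega_0)$.

**The adjoint problem.** Let $p\in C(H^1(\Omega_0))\cap C^1(L^2(\Omega_0))$ solve

$$
\mathcal L^*p=\ddot p-c^2\Delta p+b\Delta\dot p=f,\qquad\partial_{\mathbf n}(c^2p-b\dot p)=0,\qquad p=0\ \text{ for }t\ge T. \tag{4.1}
$$

Testing the two weak forms against each other gives

$$
\iint f\,u[j\gamma,\theta]\,dx\,dt=\int_0^T\!\!\int_{\partial\Omega_0}j\,(c^2\theta+b\dot\theta)\,p\,d\gamma\,dt. \tag{4.2}
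$$

The operator $c^2+b\partial_t$ maps $\mathcal E$ onto itself, so the trace of $p$ vanishes for $t>0$. Extended by zero, $p$ therefore solves $\mathcal L^*p=f$ in $\mathbb R^l\times(0,\infty)$.

**Unique continuation.** Let $d_0=\min_Kd$. If $d(x)<r<d_0$, then $x$ lies in a ball of radius $r$ that is centered outside $\overline{\Omega_0}$ and misses $K$. For $b>0$, Proposition 1(c) applied to $p(T-\cdot)$ gives $p=0$ on $\{d<d_0,\ t>0\}$. For $b=0$, the Holmgren–John theorem gives $p=0$ on $\{d<\min(d_0,ct)\}$.

Choose $\chi\in C_c^\infty(\Omega_0)$ equal to one near $\{d\ge d_0\}$. For $u\in\mathcal S(\Omega_0)$ and $\varepsilon>0$, put $u_\varepsilon(t)=u(t-\varepsilon)$. Then

$$
\iint fu_\varepsilon=\langle\mathcal L^*(\chi p),u_\varepsilon\rangle-\langle[\mathcal L^*,\chi]p,u_\varepsilon\rangle .
$$

The first term vanishes because $\mathcal Lu_\varepsilon=0$. If $b>0$, the commutator term is zero for $t>0$. If $b=0$, it is supported in $\{ct\le d\}$, whereas $u_\varepsilon=0$ on $\{c(t-\varepsilon)<d\}$ by finite speed of propagation. In both cases $\iint fu_\varepsilon=0$, and we let $\varepsilon\to0$. ∎

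## 5. A Harnack inequality uniform with respect to shape

In this section, $b>0$ and $g$ has a signed onset. The signal may change sign arbitrarily after its onset. We first show that the positivity of $H_\Omega$ can be detected from $u_\Omega$ in any space-time window.

**Theorem 5.** *Let $b>0$ and let $g$ have a signed onset. Let $\omega$ be open and connected, $B\Subset\omega$ a ball, and $K\subset\omega$ compact. Let $0\le t_0<t_1$, $0<t'<t_1$ and $m\in\mathbb N$. Then there exists $f\in C_c^\infty(B\times(t_0,t_1))$ such that*

$$
\|u_\Omega\|_{C^m(K\times[0,t'])}+\|H_\Omega\|_{C^m(K\times[0,t'])}\le\int_{t_0}^{t_1}\!\!\int_Bf\,u_\Omega\,dx\,dt \tag{5.1}
$$

*for every bounded Lipschitz domain $\Omega\supset\omega$.*

*Proof.* Fix $t^*$ with $\max(t_0,t')<t^*<t_1$.

**A positive weight.** Replacing $\eta$ in Definition 1 by its primitive, we may assume that $\xi=\eta*g$ is positive and increasing on $(0,\varepsilon)$. For $0<\vartheta\le t^*$, the function $f^\vartheta=\eta(\vartheta-\cdot)$ has $\kappa_{f^\vartheta}(r)=\xi(\vartheta-r)$. By (3.3), $q_{f^\vartheta}$ vanishes for $\tau\ge\vartheta$. After decreasing $\varepsilon$ independently of $\vartheta$, we also have

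$$
q_{f^\vartheta}(\tau)\ge\big(1-C(\vartheta-\tau)\big)\,\xi(\vartheta-\tau)>0,\qquad\tau\in(\vartheta-\varepsilon,\vartheta),\quad\tau\ge0 .
$$

Consider the finitely many positive numbers $\vartheta_j=t^*-j\varepsilon/2$, $j\ge0$. We choose $M_0=1$ and then $M_1,M_2,\dots$ successively so large that

$$
\sum_{i\le j}M_i\,q_{f^{\vartheta_i}}>0\quad\text{on }[\vartheta_j-3\varepsilon/4,\,t^*)\cap[0,\infty).
$$

This is possible because each new term is nonnegative on the previous interval and has a positive minimum on the closure of the added one. We obtain a smooth function $f_1=\sum_jM_jf^{\vartheta_j}$ that vanishes for $t\ge t^*$ and has $q_{f_1}>0$ on $[0,t^*)$.

Fix $t_0<t_2<t_3<t^*$. By the Weierstrass theorem and a cutoff, there are a polynomial $\Pi$ and a smooth function $f_2$ with

$$
f_2(t)=e^{\nu t}\Pi(t)\ \text{ for }t\le t_2,\qquad f_2(t)=f_1(t)\ \text{ for }t\ge t_3,
$$

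and with $f_2-f_1$ as small as we wish on $[0,t_3]$. Then $q_{f_2}-q_{f_1}$ vanishes for $\tau\ge t_3$ and is uniformly small on $[0,t_3]$. We can therefore keep $q_{f_2}>0$ on $[0,t^*)$.

**Localization to the window.** Let $\chi\in C_c^\infty(B)$ be nonnegative and nonzero. Since $c^2=b\nu$,

$$
e^{-\nu t}\mathcal L^*e^{\nu t}=\nu^2+\partial_t(2\nu+\partial_t+b\Delta).
$$

On polynomials in $t$ with coefficients in $C_c^\infty(B)$, the second summand lowers the degree. A finite Neumann series thus gives a smooth $\Phi$, supported in $\operatorname{supp}\chi\times\mathbb R$, with $\mathcal L^*\Phi=\chi e^{\nu t}\Pi$.

Let $\zeta(t)$ be smooth, equal to one near $(-\infty,t_0]$ and to zero for $t\ge t_2$. Then

$$
f=\chi f_2-\mathcal L^*(\zeta\Phi)\in C_c^\infty(B\times(t_0,t_1)).
$$

Since $u_\Omega\in\mathcal S(\omega)$, integration by parts and (2.7) give

$$
\iint fu_\Omega=\iint\chi f_2\,u_\Omega=\int_0^{t^*}\!\!\int_B\chi(x)\,q_{f_2}(\tau)\,H_\Omega(x,\tau)\,dx\,d\tau. \tag{5.2}
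$$

**Parabolic estimate.** Choose $t'<\tau_0<\tau_1<\tau_2<t^*$ and a compact neighborhood $K'\subset\omega$ of $K$. By the parabolic Harnack inequality [15], every nonnegative solution of the heat equation on $\omega\times\mathbb R$ satisfies

$$
\sup_{K'\times[-1,\tau_0]}H\le C\inf_{\operatorname{supp}\chi\times[\tau_1,\tau_2]}H .
$$

For $H=H_\Omega$, the infimum is bounded by a constant times (5.2). Interior estimates bound the derivatives of $H_\Omega$, and (2.7) then bounds those of $u_\Omega$. None of the constants depends on $\Omega$. Multiplying $f$ by a constant gives (5.1). ∎

In particular, no shape can make a small ball quiet during a short time interval without making all of $K$ quiet at earlier times. The proof uses only (2.7) and the fact that $H_\Omega$ is a nonnegative solution of the heat equation. Hence the same $f$ serves for all Neumann data $j(x)g(t)$ with $0\le j\in L^\infty(\partial\Omega)$, such as a transducer that covers only part of the wall.

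### 5.1. The attainable cone

Write $P_\tau=P_\tau^{\Omega_0}$. This semigroup is strongly continuous on $C(\overline{\Omega_0})$. For $\tau>0$, its kernel $P_\tau(x,y)$ is continuous and strictly positive on $\overline{\Omega_0}\times\overline{\Omega_0}$.

Let $0<T_*\le\infty$, and let $\mathfrak M(T_*)$ be the cone of nonnegative Radon measures on $\partial\Omega_0\times[0,T_*)$. For $\mu\in\mathfrak M(T_*)$ and times below $T_*$, define

$$
u^\mu=\int u[\delta_y,\Gamma_\tau]\,d\mu(y,\tau),\qquad
H^\mu(x,\tau)=b\int_{\{\tau'<\tau\}}P_{\tau-\tau'}(x,y)\,d\mu(y,\tau').
$$

Then $u^\mu=g*\mathcal VH^\mu$, as one checks for Dirac masses by comparing transforms. The measure $\gamma\otimes\delta_0$ gives $u_{\Omega_0}$ and $H_{\Omega_0}$.

**Lemma 2.** *Let $\Omega_n\in\mathcal O_{1/n}$, and suppose that the functions $H_n=H_{\Omega_n}$ are locally uniformly bounded on $\Omega_0\times(-\infty,T_*)$. Then a subsequence of $u_{\Omega_n}$ converges locally uniformly on this set to $u_{\Omega_0}+u^\mu$, for some $\mu\in\mathfrak M(T_*)$.*

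*Proof.* Along a subsequence, $H_n$ converges locally uniformly to a nonnegative solution $H$ of the heat equation. By (2.7), it suffices to show that $H=H_{\Omega_0}+H^\mu$.

**Two inequalities.** Let $0\le\varphi\in C_c^\infty(\Omega_0)$ and $\varphi_n(r)=P_r^{\Omega_n}\varphi\ge0$. Both $\varphi_n$ and $\partial_r\varphi_n=bP_r^{\Omega_n}\Delta\varphi$ are bounded in $H^1(\Omega_n)$, uniformly in $n$ and $r$. Since $|\Omega_n\setminus\Omega_0|\to0$, we can pass to the limit in the weak form with test functions in $C_c^\infty(\mathbb R^l)$. By uniqueness, $\varphi_n(r)\rightharpoonup P_r\varphi$ in $H^1(\Omega_0)$ for every $r$.

For compact $K\subset\Omega_0$ and $\tau>0$, the semigroup property gives

$$
\int H_n(\tau+r)\varphi=\int_{\Omega_n}H_n(\tau)\varphi_n(r)\ge\int_KH_n(\tau)\varphi_n(r).
$$

We let $n\to\infty$ and exhaust $\Omega_0$ by compact sets to obtain

$$
H(\tau+r)\ge P_rH(\tau),\qquad r>0,\quad\tau+r<T_*. \tag{5.3}
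$$

Strict positivity of the kernel now implies $H(\tau)\in L^1(\Omega_0)$. Integrating (5.3) shows that $\|H(\tau)\|_{L^1}$ is nondecreasing.

Next, take a vector field $X\in C_c^1(\mathbb R^l)$ with $|X|\le1$ and $X=\mathbf n$ on $\partial\Omega_0$. For $\tau>0$,

$$
\int H_n(\tau)\varphi=b\int_{\partial\Omega_n}\varphi_n(\tau)\,d\gamma\ge b\int_{\Omega_n}\operatorname{div}(\varphi_n(\tau)X)\,dx\longrightarrow b\int_{\partial\Omega_0}P_\tau\varphi\,d\gamma .
$$

Hence

$$
H\ge H_{\Omega_0}. \tag{5.4}
$$

**Construction of the measure.** By (5.3), the measures

$$
\mu_r=(br)^{-1}\big(H(\tau)-P_rH(\tau-r)\big)\,dx\,d\tau
$$

on $\overline{\Omega_0}\times[0,T_*)$ are nonnegative. Their mass up to time $\tau$ is $(br)^{-1}\int_{\tau-r}^\tau\|H\|_{L^1}\le b^{-1}\|H(\tau)\|_{L^1}$. Let $\bar\mu$ be a vague limit along a sequence $r\to0$.

For $F\in C_c^\infty(\Omega_0\times(-\infty,T_*))$, put $Q_F(\tau)=\int_0^\infty P_{r'}F(\tau+r')\,dr'$. This function is continuous and has compact support in $\overline{\Omega_0}\times[0,T_*)$. Symmetry of $P_r$ gives

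$$
b\int Q_F\,d\mu_r=\iint H(\tau)\,\frac1r\int_0^rP_{r'}F(\tau+r')\,dr'\,dx\,d\tau\longrightarrow\iint HF .
$$

Thus $b\int Q_F\,d\bar\mu=\iint HF$. If $F=-(\partial_\tau+b\Delta)\chi$ for a test function $\chi$, then $Q_F=\chi$ and $\iint HF=0$. So $\bar\mu$ is carried by the boundary, and the identity says that $H=H^{\bar\mu}$.

Finally, test (5.4) with $0\le\phi\in C(\overline{\Omega_0})$:

$$
\int_{\{\tau'<\tau\}}P_{\tau-\tau'}\phi\,d\bar\mu\ge\int_{\partial\Omega_0}P_\tau\phi\,d\gamma .
$$

Letting $\tau\to0$ gives $\bar\mu\ge\gamma\otimes\delta_0$. We take $\mu=\bar\mu-\gamma\otimes\delta_0$. ∎

**Theorem 6.** *Let $b>0$ and let $g$ have a signed onset. Then*

$$
\mathcal A=\{u_{\Omega_0}+u^\mu:\ \mu\in\mathfrak M(\infty)\}\ne\mathcal S(\Omega_0).
$$

*Proof.* Each seminorm (2.1) sees only a finite part of $\mu$. Approximating this part by atomic measures and using Propositions 2 and 3 gives the inclusion $\supset$.

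Conversely, let $u_{\Omega_n}\to u$ in $\mathcal S(\Omega_0)$ with $\Omega_n\in\mathcal O_{1/n}$. Theorem 5, with $\omega=\Omega_0$ and $t_1$ arbitrarily large, bounds $H_{\Omega_n}$ locally uniformly. Lemma 2 with $T_*=\infty$ then identifies $u$.

Lastly, (5.1) gives $\iint fu\ge0$ on $\mathcal A$ and $\iint fu_{\Omega_0}>0$. Hence $-u_{\Omega_0}\notin\mathcal A$. ∎

## 6. Relaxation of the shape optimization problem

Let $D_S\Subset\Omega_0$ be open and nonempty, let $0\le t_0<t_1\le T$, and let the targets in (1.2) be square integrable.

**Theorem 7.** *(a) If $b=0$, or if $g$ has an oscillating onset, then for every $\delta>0$,*

$$
\inf_{\Omega\in\mathcal O_\delta}J(u_\Omega)=\inf_{u\in\mathcal S(\Omega_0)}J(u).
$$

*(b) If $b>0$ and $g$ has a signed onset, then*

$$
\lim_{\delta\to0}\ \inf_{\Omega\in\mathcal O_\delta}J(u_\Omega)=\min_{\mu\in\mathfrak M(t_1)}J(u_{\Omega_0}+u^\mu),
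$$

*and the minimum is attained.*

*Proof.* Part (a) follows from Theorem 4, since $J$ is continuous on $\mathcal S(\Omega_0)$.

In (b), the limit exists by monotonicity. Call it $J^*$, and note that $J^*\le J(u_{\Omega_0})$. Choose $\Omega_n\in\mathcal O_{1/n}$ with $J(u_{\Omega_n})\to J^*$. These fields are bounded in $L^2(D)$. Theorem 5 with $B\subset D_S$ verifies the hypothesis of Lemma 2 for $T_*=t_1$. By Fatou's lemma, the resulting measure satisfies $J(u_{\Omega_0}+u^\mu)\le J^*$.

For the reverse inequality, let $\mu\in\mathfrak M(t_1)$ have finite cost. Since $u^\mu$ is smooth for $t<t_1$, it belongs to $L^2(D_S\times(0,t_1))$. Delay $\mu$ by $\varepsilon$ and discard the part beyond $t_1$. This gives a finite measure $\mu_\varepsilon$, and Theorem 6 yields $J^*\le J(u_{\Omega_0}+u^{\mu_\varepsilon})$.

The delay multiplies the transform of each $\Gamma_\tau$ by $e^{-\varepsilon bz(s)}$. As in (2.5), we get

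$$
u^{\mu_\varepsilon}(t)=e^{\nu\varepsilon}u^\mu(t-\varepsilon)+\int_\varepsilon^\infty E(r,\varepsilon)\,u^\mu(t-r)\,dr,\qquad t<t_1 .
$$

Since $E(r,\varepsilon)=O(\varepsilon)$ for bounded $r$, it follows that $u^{\mu_\varepsilon}\to u^\mu$ in $L^2(D)$. Hence $J^*\le J(u_{\Omega_0}+u^\mu)$. ∎

**Remark 2.** Part (b) gives an optimality condition that complements the shape derivative of [12]. Let $p$ solve (4.1) with $f=(u_{\Omega_0}-\psi_D)1_D$. By convexity and (4.2), the measure $\mu=0$ is optimal if and only if

$$
\int_0^T(c^2\Gamma_\tau+b\dot\Gamma_\tau)(t)\,p(y,t)\,dt\ge0\qquad\text{for all }y\in\partial\Omega_0,\ \tau\ge0 .
$$

If this fails, domains arbitrarily close to $\Omega_0$ in the Hausdorff distance lower the cost by a fixed amount.

### 6.1. The other two objectives

**Pressure.** The function $\dot u_\Omega$ is the field generated by $\dot g$. This signal has the same type of onset as $g$, because $\eta*\dot g=\dot\eta*g$ and differentiation is a bijection of $\mathcal E$. Theorem 7 therefore holds for $J_{\rm p}$ as well.

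**Final time.** In the case covered by Theorem 4, every target can be approached.

**Proposition 8.** *Assume either that $b>0$ and $g$ has an oscillating onset, or that $b=0$ and $cT>\max_{\overline{D_S}}d$. Then $\inf_{\Omega\in\mathcal O_\delta}J_T(u_\Omega)=0$ for every $\delta>0$ and every $\psi_{D_S}\in L^2(D_S)$.*

*Proof.* By Theorem 4, it suffices to show that any $\varphi\in L^2(D_S)$ orthogonal to all $u[j\gamma,\theta](T)$ is zero. Let $p$ solve the homogeneous adjoint problem with $p(T)=0$ and $\dot p(T)=-\varphi$. As in (4.2), its trace vanishes for $0<t<T$.

If $b>0$, then $p(T-t)=G(t)\varphi$. By Proposition 1(b) and the invertibility of $\mathcal V$, the trace of $P_\tau\varphi$ vanishes for $0<\tau<T$. Extended by zero, $P_\tau\varphi$ solves the heat equation in $\mathbb R^l\times(0,T)$. It is analytic and compactly supported in $x$, so $\varphi=0$.

If $b=0$, then $p$ is odd about $t=T$. Its extension by zero solves the wave equation in $\mathbb R^l\times(0,2T)$. The Holmgren–John theorem gives $\varphi=0$ on $\{d<cT\}$, which contains $D_S$. ∎

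Under these assumptions, $\Omega_0$ cannot be a local minimizer of $J_T$ for the Hausdorff distance unless it matches the target exactly.

### 6.2. The Westervelt and Kuznetsov equations

Let $b>0$ and $k,\sigma\in\mathbb R$. We consider (1.1) on $\Omega\times(0,T)$ with zero initial data and $\partial_{\mathbf n}\psi=\alpha g$, where $\alpha>0$. Solutions are understood in the class of [12]. In particular,

$$
\psi\in L^\infty(0,T;H^3(\Omega))\cap W^{1,\infty}(0,T;H^2(\Omega))\cap H^2(0,T;H^1(\Omega)).
$$

Define the peak amplitude $\mathcal M(\psi)=\|\dot\psi\|_{L^\infty}+\|\nabla\psi\|_{L^\infty}$, with norms over $\Omega\times(0,T)$. By [12, Theorem 2], for each bounded $C^{2,1}$ domain and all sufficiently small $\alpha$ there is a unique solution, and it satisfies $\mathcal M(\psi)\le C(\Omega)\alpha$.

**Theorem 9.** *There is a constant $C=C(b,c,k,\sigma,T)$ such that every solution, on every bounded $C^{2,1}$ domain, satisfies*

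$$
\|\psi-\alpha u_\Omega\|_{L^\infty(\Omega\times(0,T))}\le C\,\mathcal M(\psi)^2. \tag{6.1}
$$

*Let $\mathcal O$ be a nonempty family of such domains containing $D_S$, and let $\mathcal J\in\{J,J_T\}$. If $\rho(\alpha)/\alpha\to\infty$ and $\rho(\alpha)^2/\alpha\to0$ as $\alpha\to0$, then*

$$
\lim_{\alpha\to0}\ \inf\big\{\mathcal J(\psi/\alpha):\ \Omega\in\mathcal O,\ \psi\text{ a solution on }\Omega,\ \mathcal M(\psi)\le\rho(\alpha)\big\}=\inf_{\Omega\in\mathcal O}\mathcal J(u_\Omega). \tag{6.2}
$$

*Proof.* Put $\mathcal N=k\dot\psi^2+\sigma|\nabla\psi|^2$. Then $\mathcal N\in H^1(0,T;L^2(\Omega))$ and $\mathcal N(0)=0$. The difference $e=\psi-\alpha u_\Omega$ solves $\mathcal Le=\dot{\mathcal N}$ with zero initial and Neumann data. Duhamel's formula and an integration by parts give

$$
e(t)=\int_0^t\dot G(t-t')\,\mathcal N(t')\,dt' .
$$

The semigroup $P^\Omega_\tau$ is contractive on $L^\infty(\Omega)$. By Proposition 1(b), the operators $\dot G+\nu G$ are therefore bounded on $L^\infty(\Omega)$ by a constant depending only on $\nu$ and $T$. Since $G(0)=0$, the same holds for $G$ and $\dot G$. This proves (6.1).

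Every competitor in (6.2) thus satisfies $\|\psi/\alpha-u_\Omega\|_{L^\infty}\le C\rho(\alpha)^2/\alpha$. The functional $\sqrt{\mathcal J}$ is Lipschitz for the supremum norm, which gives the lower bound. The upper bound follows because each fixed $\Omega\in\mathcal O$ is a competitor for small $\alpha$. ∎

Theorem 7 and Proposition 8 thus determine the leading term of the nonlinear optimal value for targets of size $\alpha$. If the onset is oscillating, then for every $T$, every target and every $\varepsilon,\delta>0$, a single domain in $\mathcal O_\delta$ satisfies

$$
\|\psi(T)-\alpha\psi_{D_S}\|_{L^2(D_S)}\le\varepsilon\alpha\qquad\text{for all small }\alpha .
$$

If the onset is signed, then (5.1) and (6.1) give

$$
\|\psi\|_{L^\infty(K\times(0,t'))}\le\iint f\psi\,dx\,dt+C\,\mathcal M(\psi)^2
$$

for every solution on every $\Omega\supset\omega$, with $f$ and $C$ independent of $\Omega$ and $\alpha$.

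**Remark 3.** Some restriction on the size of the target is necessary in the nonlinear problem. Integrating (1.1) gives

$$
\int_\Omega\big(\dot\psi-k\dot\psi^2-\sigma|\nabla\psi|^2\big)(t)\,dx=\alpha\,\gamma(\partial\Omega)\,g_1(t),\qquad g_1(t)=bg(t)+c^2\int_0^tg .
$$

Suppose that $k>0$, $\sigma\ge0$ and $\max_{[0,T]}g_1>0$, and that all domains lie in a bounded set $U$. The left side is at most $|U|/(4k)$, which bounds $\alpha\gamma(\partial\Omega)$. The same identity then bounds $\|\dot\psi(t)\|_{L^2(\Omega)}$ independently of $\Omega$ and $\alpha$. Large targets therefore cannot be approached.

## Conclusion and outlook

We have determined the linear acoustic fields that thin changes of a cavity can generate from one fixed signal. Without damping, or with an oscillating onset, the shape can imitate every boundary control. With damping and a signed onset, it can add exactly the nonnegative superpositions of the signals $\Gamma_\tau$, and a Harnack inequality constrains cavities of any size. These results give the relaxed tracking problems and their small-amplitude counterparts for the Westervelt and Kuznetsov equations.

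Our domains carry no uniform bound on curvature or perimeter, and the model omits viscous losses in narrow necks. The results thus describe the limits of the optimization problem rather than a practical design. It remains open how the geometric complexity must grow with the desired accuracy, and which fields are attainable for (1.1) at a fixed amplitude.

## Appendix A. Corrugation and rounding of the boundary

This appendix supplies the first step of the induction in Proposition 2. The averaging of the surface element is the effect studied in [2].

**Lemma 3.** *Let $\Omega$, $y_i$, $a_i$ and $\delta$ be as in (3.2), with all $m_i=0$. Then the field of $w_\Omega[\gamma]+\sum_ia_iw_\Omega[\delta_{y_i}]$ lies in the closure of $\{u_{\Omega'}:\Omega'\in\mathcal O_\delta\}$.*

*Proof.* **Spreading the sources.** Near $y_i$, use coordinates in which $y_i=0$ and $\Omega=\{x_l<0\}$. Take a nonzero function $0\le\zeta_i\in C_c^\infty(\mathbb R^{l-1})$ supported near $0$. On the flat piece of the boundary, set

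$$
j(x')=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+\zeta_i(x')^2\cos^2\vartheta}\,d\vartheta ,
$$

and set $j=1$ away from these pieces. Multiplying $\zeta_i$ by a suitable constant, we arrange that $j-1\ge0$ has integral $a_i$ near $y_i$. As the supports shrink, (2.3) and local Hölder regularity give

$$
w_\Omega[j\gamma]\Rightarrow w_\Omega[\gamma]+\sum_ia_iw_\Omega[\delta_{y_i}].
$$

It therefore suffices to approximate $w_\Omega[j\gamma]$ for fixed $\zeta_i$.

**The domains.** Near $y_i$, define

$$
F_n(x)=x+n^{-1}\zeta_i(x')(1+\sin nx_1)(1+nx_l)_+\,e_l,\qquad x_l\le0 .
$$

These maps are uniformly bi-Lipschitz and enlarge the domain. Their surface Jacobians converge weakly-$*$ to $j$.

The singular points of $\partial\Omega$ form finitely many disjoint edges, along each of which two $C^{2,1}$ hypersurfaces meet transversally. In $C^{2,1}$ coordinates around an edge, $\Omega$ is the product of the edge with a planar sector of angle $\pi/2$ or $3\pi/2$. There we let $F_n$ round the vertex by a fixed bi-Lipschitz map of the plane, equal to the identity outside a disc and rescaled by $1/n$. At reentrant edges we choose a rounding that enlarges the sector. The convex edges lie away from $\overline{\Omega_0}$. Elsewhere we let $F_n$ be the identity.

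For large $n$ we then have $\Omega_n=F_n(\Omega)\in\mathcal O_\delta$. The maps $F_n$ are uniformly bi-Lipschitz and equal the identity outside an $O(1/n)$ neighborhood of $\partial\Omega$. Their surface Jacobians $j_n$ converge weakly-$*$ to $j$ in $L^\infty(\partial\Omega)$.

**Passage to the limit.** The function $w^n=w_{\Omega_n}[\gamma]\circ F_n$ satisfies

$$
\int_\Omega\big(M_n\nabla w^n\cdot\nabla\phi+zI_nw^n\phi\big)\,dx=\int_{\partial\Omega}j_n\phi\,d\gamma,\qquad\phi\in H^1(\Omega),
$$

where $I_n=|\det DF_n|$ and $M_n=I_n(DF_n)^{-1}(DF_n)^{-T}$. These coefficients are uniformly bounded and uniformly positive. They converge almost everywhere to $1$ and to the identity matrix.

By (2.2) on $\Omega_n$ and the trace theorem on $\Omega$, we have $\|w^n\|_{H^1(\Omega)}\le C_z$. Every weak limit solves the problem that defines $w_\Omega[j\gamma]$. Uniqueness and Rellich's theorem give $w_{\Omega_n}[\gamma]\Rightarrow w_\Omega[j\gamma]$. ∎
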